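# Spurious Local Minima of Ordinal Embedding Persist up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embeddings are usually computed by local search on a non-convex objective, and experiments suggest that its local minima are harmless. We determine, up to one logarithmic factor, how large the embedding dimension $p$ must be for this to be true. Let $m\gtrsim n\log n$ noiseless triplets be drawn uniformly from $n$ points in $\mathbb R^d$, for example Gaussian points. With high probability: i) for every $p\le c\min\{n/d,\ m/(n\log n)\}$, the hinge objective has exponentially many strict local minima that leave 99% of all triplets tied, although its global minimum is zero as soon as $p\ge d$; and ii) for $p\ge\min\{n-2,\ 48m/n\}$, every local minimum is global, for every convex loss. The required dimension therefore grows with the number of comparisons per object, even when $d$ is fixed. With all triplets it is $\Theta(n)$, whereas with all exact distances it is at most $d+1$. We also show that the spurious minima trap stochastic variance reduced methods, and that in the worst case the smooth logistic loss also needs $\Omega(n)$ dimensions on planar data.

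## 1 Introduction

Ordinal embedding places $n$ objects in $\mathbb R^p$ when no distances have been measured. The only data are $m$ answers to questions of the form

*"Is object $i$ closer to object $j$ than to object $k$?"*

The problem goes back to Shepard [1] and Kruskal [2]. Its modern versions charge a loss for each answer. Generalized non-metric multidimensional scaling (*GNMDS*) [3] uses the hinge loss, which is also the triplet loss of [4]. Stochastic triplet embedding (*STE*) [5] uses the logistic loss.

Both objectives are convex in the Gram matrix, but the resulting semi-definite programs scale poorly. Ma et al. [6] therefore optimize the coordinates directly, with a variance reduced method called *SVRG-SBB*. They noticed that local optima did little harm, asked when such a method finds a global optimum, and gave an answer conditional on the Polyak-Łojasiewicz (*PL*) inequality. Similar observations appear in Bower et al. [7] and in the systematic evaluation of Vankadara et al. [8].

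The usual explanation for such observations is a benign landscape: after a mild increase of the dimension, every local minimum is global. For exact distances this is now a theorem. Following [9], [10], Yan and Zhao [11] proved that the complete squared-stress of points in $\mathbb R^d$ has no spurious local minimum in $\mathbb R^{d+1}$.

Much less is known for comparisons. Bower et al. [7] study hinge losses for quadratic feasibility, and exclude spurious minima for problems in two variables. Yan et al. [12] show that finding a stationary point of a weighted, box-constrained triplet loss is CLS-hard, which does not address the quality of local minima. General results on low-rank factorization [13], [14] require dimension of order $\sqrt m$. Avdiukhin et al. [15] and Arvanitakis et al. [16] show that dimension of order $m/n$ is what it takes to fit sparse random triplets with arbitrary consistent answers. We call $m/n$ the *interpolation threshold*, since there the number of unknowns is comparable to the number of comparisons.

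We show that the benign-landscape explanation is false for the hinge objective, even on noiseless, uniformly sampled triplets from Gaussian points. This is the data model of the simulations in [6]. Up to a logarithmic factor, the landscape becomes benign only at the interpolation threshold. Our contributions are the following.

- For every configuration satisfying a mild condition, and every $p\le c\min\{n/d,\ m/(n\log n)\}$, the hinge objective has $e^{cn}$ strict local minima that predict almost no better than chance (Theorem 1). They trap *SVRG-SBB* (Corollary 1).

- For every convex loss and arbitrary answers, even contradictory ones, all local minima are global once $p$ is four times the maximum degree of the comparison graph (Theorem 2). For random triplets this replaces $\sqrt m$ by $m/n$, and matches Theorem 1 up to a factor $\log n$ (Corollary 2).

- Theorem 2 is also tight up to a constant for the smooth *STE* objective, on worst-case triplets from planar points (Theorem 3).

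**Organization**

Section 2 gives the formulation and the data model. Section 3 develops the configurations that will be local minima. Section 4 contains the landscape analysis, and Section 5 concludes. Proofs are in the Appendix.

## 2 Non-convex Ordinal Embedding

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and use $\operatorname{avg}$ for a uniform average. The columns of $X\in\mathbb R^{p\times n}$ are $x_1,\dots,x_n$, and $x_{au}$ is coordinate $u$ of $x_a$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean, $\ell_1$ and Frobenius norms, and $\|\cdot\|_{\max}$ is the largest absolute entry.

A comparison $q=(i,j,l,k)$, with $i\ne j$ and $l\ne k$, asserts that
$$\Delta_q(X)=\|x_i-x_j\|^2-\|x_l-x_k\|^2$$
is negative. A triplet $(i,j,k)$ is the case $l=i$. We say that $X$ *ties* $q$ if $\Delta_q(X)=0$. For a multiset $\mathcal Q$ of $m$ comparisons, the objective is
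$$\mathcal L(X)=\frac1m\sum_{q\in\mathcal Q}\ell(\Delta_q(X)),\qquad X\in\mathbb R^{p\times n}.\tag{1}$$
The hinge loss is $\ell(y)=(1+y)_+$, and the logistic loss is $\ell(y)=\log(1+e^y)$.

Let $[X]$ be the set of images of $X$ under isometries of $\mathbb R^p$, and let $\operatorname{dist}$ be the Frobenius distance. A local minimum $X$ is

- *strict* if $\mathcal L(Y)>\mathcal L(X)$ for all $Y\notin[X]$ near $X$;
- *sharp* if $\mathcal L(Y)\ge\mathcal L(X)+\varsigma\operatorname{dist}(Y,[X])$ near $X$ for some $\varsigma>0$, which implies strictness;
- *spurious* if $\mathcal L(X)>\inf\mathcal L$.

For a triplet $q=(i,j,k)$ and a perturbation $H$ of $X$, we have
$$\Delta_q(X+H)=\Delta_q(X)+2L_q(H)+\Delta_q(H),\qquad |\Delta_q(H)|\le2\sum_{a\in\{i,j,k\}}\|h_a\|^2,\tag{2}$$
where $L_q(H)=\langle x_i-x_j,h_i-h_j\rangle-\langle x_i-x_k,h_i-h_k\rangle$.

The ground truth consists of points $z_1,\dots,z_n\in\mathbb R^d$ such that, for each $i$, the $n$ distances $\|z_i-z_k\|$ are distinct. Let $\mathcal T$ be the set of triples $(i,j,k)$ of distinct indices with $\|z_i-z_j\|<\|z_i-z_k\|$. *Random triplets* are $m$ independent uniform draws from $\mathcal T$. For $p\ge d$, a large multiple of the ground truth has hinge loss zero on $\mathcal T$.

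Define the normalized rank of $k$ as seen from $i$, and the *remoteness* of $k$, by
$$g(i,k)=\frac1n\#\{j\in[n]:\|z_i-z_j\|<\|z_i-z_k\|\},\qquad r_k=\operatorname*{avg}_{i\in[n]}g(i,k).$$
For each $i$, the function $g(i,\cdot)$ takes each of the values $0,\frac1n,\dots,\frac{n-1}n$ once. The mean remoteness is thus about $1/2$. We assume only that some objects are noticeably more remote than that.

**Definition 1.** The ground truth has a *$\kappa$-periphery* if at least $\kappa n$ objects satisfy $r_k\ge\frac12+\kappa$.

**Example 1.** Let the $z_i$ be independent samples from a distribution $\mu$ with a density. Suppose that its support is unbounded, or that it is symmetric about a point of its support. This covers Gaussians, Gaussian mixtures, and uniform distributions on balls and boxes. Then, for some $\kappa=\kappa(\mu)>0$, there is a $\kappa$-periphery with probability tending to one.

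To see this, put $r(z)=\mathbb P(\|Z-Z'\|<\|Z-z\|)$ for independent $Z,Z'\sim\mu$. This function is continuous and has $\mu$-mean $1/2$. It is not constant on the support. In the first case $r(z)\to1$ at infinity. In the second, taking the center to be $0$, we have $r(0)=\mathbb P(\langle Z,Z'\rangle>\|Z'\|^2/2)<1/2$. Hence $\mu\{r\ge\frac12+2\kappa\}\ge2\kappa$ for some $\kappa>0$. Finally, $\max_k|r_k-r(z_k)|\to0$ in probability, by Hoeffding's inequality for U-statistics [17] and a union bound.

## 3 Development of Star Configurations

### 3.1 Why Negative Curvature Is Not Enough

The collapsed configuration $X=0$ is stationary for (1), so the *PL* inequality cannot hold globally on noiseless data. But $X=0$ is harmless: moving toward the ground truth lowers the loss at second order. Benign-landscape proofs look for such a direction at every non-optimal stationary point.

The hinge loss can block these directions. A triplet with $\Delta_q=-1$ sits at the kink of the loss, where a perturbation can cost a first-order amount. In [6] such triplets are set aside as rare. We will place a constant fraction of all triplets there, so that they block every direction.

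Leave most objects at the origin, and put a few peripheral ones at the points $\pm e_1,\dots,\pm e_p$. Three effects then combine.

- A peripheral object is called "far" more often than "near". It is pushed outward until it reaches the kink at radius one, and is pulled back beyond it.
- If the objects at $e_u$ and $-e_u$ are statistically alike, their linear effects on other objects cancel.
- The kinks remain, and charge for movement along every axis.

Axial configurations were used to build spurious minima for the Max-Cut factorization in [18], with a cost matrix designed for the purpose. Here the data are given, and only the assignment of objects to axes is chosen.

### 3.2 Star Configurations for Ordinal Embedding

Assume a $\kappa$-periphery, put $\theta=\kappa/100$, and let $n\ge1/\theta$. The candidates for the axes are
$$\mathcal P=\Big\{k:\ \tfrac12+\kappa\le r_k\le1-\theta,\quad\#\{i:g(i,k)<\theta\}\le n/20\Big\}.\tag{3}$$

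**Definition 2.** A set $\mathcal C\subset\mathcal P$ is *$\varepsilon$-representative* if, for every $i\in[n]$:

(a) each of the functions $k\mapsto g(i,k)$, $k\mapsto g(k,i)$ and $k\mapsto g(i,k)/(2r_k)$ has averages over $\mathcal C$ and $\mathcal P$ that differ by at most $\varepsilon$;

(b) at most $|\mathcal C|/20$ elements $k\in\mathcal C$ have $g(i,k)<\theta$.

An *$\varepsilon$-star* $X$ is obtained from $2p$ disjoint $\varepsilon$-representative sets $\mathcal C_{u,\pm}$, $u\in[p]$, of a common size $s$. We set $x_k=\pm e_u$ for $k\in\mathcal C_{u,\pm}$, and put all other objects at the origin.

We write $\mathcal B$ for the union of these sets, $\mathcal A=[n]\setminus\mathcal B$, and $\beta=|\mathcal B|/n=2ps/n$. Stars depend on the ground truth but not on the sampled triplets. The next lemma, proved in Appendix A, shows that there are many of them.

**Lemma 1.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon\le1/100$, $s\ge Cd/\varepsilon^2$ and $\beta\le\kappa/8$, then $\varepsilon$-stars exist with at least $2^{\beta n-1}$ different sets $\mathcal B$.*

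## 4 Landscape Analysis

We first show that stars are local minima below the interpolation threshold. We then show that no spurious minimum exists above it.

### 4.1 Spurious Minima below the Threshold

In this subsection $\ell$ is the hinge loss and $X$ is a star. Define $\psi_q(y)$ to be $y$, $y_+$ or $0$ according as $\Delta_q(X)$ is greater than, equal to, or less than $-1$. The directional derivative of $\mathcal L$ at $X$ is $2\Psi_{\mathcal Q}(H)$, where
$$\Psi_{\mathcal Q}(H)=\operatorname*{avg}_{q\in\mathcal Q}\psi_q(L_q(H)).$$
We remove translations and rotations by working in the subspace
$$\mathcal H=\Big\{H:\ \sum_{a\in\mathcal A}h_a=0,\quad HX^\top\text{ is symmetric}\Big\},$$
and we use the weighted $\ell_1$ norm
$$\|H\|_X=\frac1n\sum_{a\in[n]}\Big(\frac{\|h_a\|_1}p+|\langle h_a,x_a\rangle|\Big).$$

The key lemma says that, with all triplets observed, the loss increases at first order in every direction of $\mathcal H$. The constant does not depend on $n$, $p$ or $d$.

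**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ such that, if $\varepsilon,\beta\le c_0\theta^2$, every $\varepsilon$-star satisfies*
$$\Psi_{\mathcal T}(H)\ge\sigma\|H\|_X\quad\text{for all }H\in\mathcal H,\qquad\text{where }\sigma=\beta^2\theta^2/20 .$$

This inequality survives sampling.

**Lemma 3.** *Fix a star with $\beta\le1/4$, and let $0<\sigma\le1$. For $m$ random triplets,*
$$\mathbb P\Big(\sup_{\|H\|_X\le1}|\Psi_{\mathcal Q}(H)-\Psi_{\mathcal T}(H)|>\frac\sigma2\Big)\le2np\exp\Big(-\frac{\sigma^2m}{3072\,np}\Big).$$

The proofs are in Appendices B and C. Together the lemmas give our main result, proved in Appendix D.

**Theorem 1.** *For all $\kappa,\delta\in(0,\frac12)$ there is $c>0$ with the following property. Let $z_1,\dots,z_n\in\mathbb R^d$ have a $\kappa$-periphery, let $\mathcal Q$ consist of $m$ random triplets, and let*
$$1\le p\le c\,\min\Big\{\frac nd,\ \frac m{n\log n}\Big\}.\tag{4}$$
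*With probability at least $1-1/n$, the hinge objective on $\mathbb R^{p\times n}$ has at least $e^{cn}$ pairwise non-congruent sharp local minima. Each of them ties at least a fraction $1-\delta$ of $\mathcal Q$ and of $\mathcal T$, and so has loss at least $1-\delta$. For $p\ge d$ the global minimum is zero, so all of them are spurious.*

*For $\mathcal Q=\mathcal T$ and $1\le p\le cn/d$, the same conclusion holds deterministically.*

The sampling condition in (4) reads $m\gtrsim pn\log n$. This is the same order as the sample size in the prediction bound of Jain et al. [19], which [6] uses to choose its training set.

The proof also quantifies the wells. For $H\in\mathcal H$ with $\|H\|_{\max}\le\sigma/(24p)$,
$$\mathcal L(X+H)\ge\mathcal L(X)+\tfrac\sigma2\|H\|_X .\tag{5}$$
For fixed $p$, this coordinatewise radius does not shrink as $n$ and $m$ grow.

Now consider *SVRG-SBB* [6] with mini-batch size $b$, inner loops of length $M$, and stabilization parameter $\epsilon_0>0$. Use any fixed value in $[0,1]$ for the derivative of the hinge at its kink. Stabilization bounds the step sizes by $b/(M\epsilon_0)$, and we assume the same bound in the first epoch.

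**Corollary 1.** *Let $X$ be one of the minima of Theorem 1. There are $\varrho_0,C_0>0$, depending on $X$ and $\mathcal Q$, such that for $0<\varrho\le\varrho_0$ the iterates of $S$ epochs of SVRG-SBB satisfy*
$$\mathbb P\Big(\max_{t\le SM}\operatorname{dist}(X_t,[X])\ge\varrho\Big)\le\frac1{\varrho^2}\Big(\operatorname{dist}(X_0,[X])^2+\frac{C_0b^2S}{M\epsilon_0^2}\Big).$$

A run that starts near $X$ therefore stays there, with high probability, for a number of epochs proportional to $M$. The proof in Appendix E is the standard argument for sharp weakly convex functions [20].

### 4.2 Global Optimality above the Threshold

The *comparison graph* of $\mathcal Q$ has vertex set $[n]$, and has the edges $\{i,j\}$ and $\{l,k\}$ for each $(i,j,l,k)\in\mathcal Q$. Let $D$ be its maximum degree.

**Theorem 2.** *Let $\ell:\mathbb R\to\mathbb R$ be convex, and let $\mathcal Q$ be any nonempty multiset of comparisons. If $p\ge\min\{4D,\ n-2\}$, then every local minimum of (1) is global.*

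*If $p\ge4D$, more is true. For every $X\in\mathbb R^{p\times n}$ and every configuration $Y$ in any dimension, there is $V\in\mathbb R^{p\times n}$ such that*
$$\Delta_q(X+tV)=(1-t^2)\,\Delta_q(X)+t^2\Delta_q(Y)\qquad\text{for all }q\in\mathcal Q,\ t\in\mathbb R.\tag{6}$$

In particular, for consistent answers and $p\ge4D$, every configuration is joined to one of hinge loss zero by a straight segment along which the loss never increases.

The proof, in Appendix F, rests on the classical fact that adding a constant to all squared distances changes no comparison [21], [22]. It combines this with a sequential orthogonal representation in the manner of [23]. The existence of a perfect embedding in dimension $O(D)$ was proved in [15]. Theorem 2 adds that one can be reached by descent from every starting point.

Let $p^*$ be the least integer such that the hinge objective has no spurious local minimum in any dimension $p\ge p^*$.

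**Corollary 2.** *Let the ground truth be sampled from a fixed distribution $\mu$ as in Example 1. There are $c,C>0$, depending on $\mu$, such that for $m\ge Cn\log n$ random triplets, with probability tending to one,*
$$c\min\Big\{n,\ \frac m{n\log n}\Big\}\ \le\ p^*\ \le\ \min\Big\{n-2,\ \Big\lceil\frac{48m}n\Big\rceil\Big\}.$$
*In particular, $p^*=\Theta(n)$ when $m\ge n^2\log n$. The same holds when all triplets are observed.*

The lower bound is Theorem 1, with $C$ large enough that (4) allows $p=d$. For the upper bound, each object lies in at most $6m/n$ triplets with high probability (Appendix D). Thus $D\le12m/n$, and Theorem 2 applies.

### 4.3 Spurious Minima under Smoothness

Theorem 1 uses the kink of the hinge. In the worst case, passing to the logistic loss does not remove the need for a large dimension.

**Theorem 3.** *For every $p\ge4$ there are $n=5(p+2)$ points in the plane, and a multiset of triplets that they satisfy, with the following property. The logistic objective on $\mathbb R^{p\times n}$ has infimum zero, but it has a strict local minimum that ties or reverses at least half of the triplets.*

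Since $D<n$, both bounds in Theorem 2 are optimal for *STE* up to a constant factor. The construction is in Appendix G.

## 5 Conclusions

For the hinge objective on typical noiseless data, the dimension that removes all spurious local minima is $\min\{n,m/n\}$, up to a factor of order $\log n$. No function of the true dimension suffices, and collecting more comparisons raises the requirement. Well below the interpolation threshold, a global convergence theorem for this objective must therefore use the initialization, the trajectory, or perturbations large enough to leave a local minimum.

Our results have limits. The constants in Theorem 1 are small, so it is an asymptotic statement, and it does not say that a random initialization is likely to be trapped. We have not closed the logarithmic gap. We also do not treat ground truths without a periphery, such as uniform points on a sphere, or the logistic loss on uniformly random noiseless triplets.

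## Appendix

### A. Proof of Lemma 1

**Size of $\mathcal P$.** For each $i$, the average of $g(i,\cdot)$ over a set of size $w$ is less than $1-w/(2n)$. Hence fewer than $2\theta n$ objects have $r_k>1-\theta$.

For each $i$, at most $\lceil\theta n\rceil\le2\theta n$ objects $k$ have $g(i,k)<\theta$. Hence at most $40\theta n$ objects violate the last condition in (3).

It follows that $|\mathcal P|\ge(\kappa-42\theta)n\ge\kappa n/2$. Also, for each $i$, at most a fraction $4\theta/\kappa=1/25$ of the objects $k\in\mathcal P$ have $g(i,k)<\theta$.

**Representative sets.** Let $\mathcal R$ be the family of sets
$$\{k\in\mathcal P:\ a\|z_k\|^2+\langle v,z_k\rangle+e>0,\ \ r_k<t\},\qquad a,e,t\in\mathbb R,\ v\in\mathbb R^d .$$
Each is the intersection of a half-space in $d+1$ lifted coordinates with a threshold set. So $\mathcal R$ has VC dimension $O(d)$.

As functions of $k$, both $g(i,k)$ and $g(k,i)$ are averages over $j$ of indicators of sets in $\mathcal R$. Since $r_k\ge1/2$ on $\mathcal P$, we have
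$$\frac1{2r_k}=\int_0^1\mathbb 1\Big\{r_k<\frac1{2u}\Big\}\,du .$$
Thus $g(i,k)/(2r_k)$ is also a mixture of such indicators. The set $\{k\in\mathcal P:g(i,k)\ge\theta\}$ is cut out by the exterior of a ball, so it belongs to $\mathcal R$.

Consequently, $\mathcal C$ is $\varepsilon$-representative whenever every set of $\mathcal R$ has frequencies in $\mathcal C$ and in $\mathcal P$ that differ by at most $\varepsilon$. For condition (b) we use $1/25+\varepsilon\le1/20$.

For a sample of size $s$ with replacement and a family of VC dimension $V$, the expected largest frequency error is $O(\sqrt{V/s})$ [24, Theorem 8.3.23]. Sampling without replacement cannot increase the expectation of a convex function of the sample sum [17, Theorem 4], and the proof there applies to vectors. By Markov's inequality, a uniform $s$-subset of $\mathcal P$ is therefore $\varepsilon$-representative with probability at least $3/4$ if $C$ is large.

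**Counting.** Draw $4p$ disjoint $s$-subsets of $\mathcal P$ uniformly. Their union $W$ has size $2\beta n\le|\mathcal P|/2$. With probability at least $1/2$, at least $2p$ of them are representative, and then $W$ contains the set $\mathcal B$ of an $\varepsilon$-star. A fixed set of size $\beta n$ lies in $W$ with probability at most $2^{-\beta n}$. So there are at least $2^{\beta n-1}$ such sets. ∎

### B. Proof of Lemma 2

All constants in $O(\cdot)$ are absolute. Fix $H\in\mathcal H$ and put
$$\rho_i=\langle h_i,x_i\rangle,\qquad t_{ij}=\langle h_i,x_j\rangle+\langle h_j,x_i\rangle,\qquad h_i^\perp=h_i-\rho_ix_i .$$
Then
$$L_{(i,j,k)}(H)=\rho_j-\rho_k-t_{ij}+t_{ik}.$$
Define
$$R=\operatorname*{avg}_{k\in\mathcal B}|\rho_k|,\qquad T=\operatorname*{avg}_{a\in\mathcal A}\frac{\|h_a\|_1}p,\qquad U=\operatorname*{avg}_{k\in\mathcal B}\frac{\|h_k^\perp\|_1}p,$$
so that $\|H\|_X\le2(R+T+U)$.

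We use two consequences of Definition 2. For every $v\in\mathbb R^p$ and $i\in[n]$,
$$\operatorname*{avg}_{k\in\mathcal B}|\langle v,x_k\rangle|=\frac{\|v\|_1}p,\qquad\operatorname*{avg}_{k\in\mathcal B}\mathbb 1\{g(i,k)<\theta\}\,|\langle v,x_k\rangle|\le\frac{\|v\|_1}{20p}.\tag{7}$$
Next, let $\phi$ be a linear combination, with bounded coefficients, of a constant and the three functions in (a). Its averages over $\mathcal C_{u,+}$ and $\mathcal C_{u,-}$ differ by $O(\varepsilon)$, so
$$\operatorname*{avg}_{k\in\mathcal B}\phi(k)\langle v,x_k\rangle=O(\varepsilon)\frac{\|v\|_1}p.\tag{8}$$
Finally, for $i\ne k$, the definition of $g$ gives
$$\begin{aligned}\#\{j\in\mathcal A:(i,j,k)\in\mathcal T\}&=n\big(g(i,k)+O(\beta)\big),\\ \#\{j\in\mathcal A:(i,k,j)\in\mathcal T\}&=n\big(1-g(i,k)+O(\beta)\big).\end{aligned}\tag{9}$$

Let $\Sigma_e$ be the sum of $\psi_q(L_q(H))$ over those $q\in\mathcal T$ with exactly $e$ indices in $\mathcal B$. Clearly $\Sigma_0=0$.

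**(a) One index in $\mathcal B$.** Let $a,a'\in\mathcal A$ and $k\in\mathcal B$. Then $t_{ak}=\langle h_a,x_k\rangle$, and we put $y_{ak}=t_{ak}-\rho_k$. There are three patterns.

| $q$ | $\Delta_q(X)$ | $\psi_q(L_q(H))$ |
|---|---|---|
| $(a,a',k)$ | $-1$ | $(y_{ak})_+$ |
| $(a,k,a')$ | $1$ | $-y_{ak}$ |
| $(k,a,a')$ | $0$ | $t_{a'k}-t_{ak}$ |

With averages taken over $\mathcal A\times\mathcal B$, equation (9) gives
$$\frac{\Sigma_1}{n|\mathcal A||\mathcal B|}=\operatorname{avg}\Big[g(a,k)(y_{ak})_+-(1-g(a,k))y_{ak}+(2g(k,a)-1)t_{ak}\Big]+O(\beta)(R+T).$$
By (3), the number $w_k=1/r_k-1$ lies in $[\theta,1-\theta]$. Hence $y_+\ge w_ky+\theta|y|$ for all real $y$. The bracket is therefore at least
$$\theta g(a,k)|y_{ak}|-\Big(\frac{g(a,k)}{r_k}-1\Big)\rho_k+\Big(\frac{g(a,k)}{r_k}+2g(k,a)-2\Big)t_{ak}.$$
The coefficient of $\rho_k$ is bounded and has mean zero over $a\in[n]$, so the second term averages to $O(\beta)R$. By (8), the third term averages to $O(\varepsilon)T$.

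It remains to bound the first term. Since $\sum_{a\in\mathcal A}h_a=0$, we have $\operatorname{avg}_ay_{ak}=-\rho_k$, and thus $\operatorname{avg}|y_{ak}|\ge R$. Also $T\le\operatorname{avg}|y_{ak}|+R$. Together these give
$$\operatorname{avg}|y_{ak}|\ge(R+T)/3 .$$
By (7), (3) and $|\mathcal A|\ge n/2$, the pairs with $g(a,k)<\theta$ contribute at most $T/20+R/10$ to this average. So $\operatorname{avg}g(a,k)|y_{ak}|\ge\theta(R+T)/5$, and
$$\Sigma_1\ge n^3\beta\Big(\frac{\theta^2}{10}-O(\varepsilon+\beta)\Big)(R+T).\tag{10}$$

**(b) Two indices in $\mathcal B$.** Let $i,k\in\mathcal B$ and $a\in\mathcal A$. Put
$$\tau_{ik}=\langle h_i^\perp,x_k\rangle+\langle h_k^\perp,x_i\rangle .$$
Then $|t_{ik}-\tau_{ik}|\le|\rho_i|+|\rho_k|$, and $\tau_{ik}=0$ if $i$ and $k$ lie on the same axis. With averages now taken over $\mathcal B\times\mathcal B$, equation (7) gives $\operatorname{avg}|\tau_{ik}|\le2U$.

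The triplets $(a,i,k)$ contribute $O(n|\mathcal B|^2)(R+T)$ in total. For $(i,a,k)$ and $(i,k,a)$, the value of $L_q(H)$ is $\tau_{ik}$ and $-\tau_{ik}$ respectively, up to an error $O(|\rho_i|+|\rho_k|+|t_{ai}|)$. If $i$ and $k$ lie on different axes, then $\Delta_q(X)$ is $-1$ and $1$ respectively. Each $\psi_q$ is 1-Lipschitz and vanishes at zero, so (9) gives
$$\frac{\Sigma_2}{n|\mathcal B|^2}=\operatorname{avg}\Big[g(i,k)(\tau_{ik})_+-(1-g(i,k))\tau_{ik}\Big]+O(\beta)U+O(R+T).$$
The bracket equals
$$\tfrac12g(i,k)|\tau_{ik}|+\big(\tfrac32g(i,k)-1\big)\tau_{ik}.$$
Its second term averages to $O(\varepsilon)U$. To see this, apply (8) in the variable $k$ with $v=h_i^\perp$, and in the variable $i$ with $v=h_k^\perp$.

For the first term, fix axes $u\ne v$. Choose $i$ uniformly among the objects on axis $u$, and independently $k$ among those on axis $v$. Put $\xi=x_{iu}h_{iv}$ and $\zeta=x_{kv}h_{ku}$. Since $x_{iu},x_{kv}\in\{\pm1\}$, we have $|\tau_{ik}|=|\xi+\zeta|$.

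Symmetry of $HX^\top$ means that $\mathbb E\xi=\mathbb E\zeta$. By independence and Jensen's inequality,
$$\mathbb E|\xi+\zeta|\ge\mathbb E|\xi+\mathbb E\zeta|\qquad\text{and}\qquad\mathbb E|\xi+\zeta|\ge2|\mathbb E\zeta|.$$
Hence $\mathbb E|\xi|\le\frac32\mathbb E|\xi+\zeta|$. Summing over $u\neq v$ and dividing by $p^2$ yields
$$\operatorname{avg}|\tau_{ik}|\ge2U/3 .$$
By (7), the pairs with both $g(i,k)<\theta$ and $g(k,i)<\theta$ contribute at most $U/10$ to this average. As $\tau_{ik}=\tau_{ki}$,
$$\operatorname{avg}g(i,k)|\tau_{ik}|=\operatorname{avg}\frac{g(i,k)+g(k,i)}2|\tau_{ik}|\ge\frac\theta2\Big(\frac23-\frac1{10}\Big)U\ge\frac{\theta U}4 .$$
Therefore
$$\Sigma_2\ge n^3\beta^2\Big[\Big(\frac\theta8-O(\varepsilon+\beta)\Big)U-O(R+T)\Big].\tag{11}$$

**(c) Three indices in $\mathcal B$.** Here $|L_q(H)|\le|\tau_{ij}|+|\tau_{ik}|+2(|\rho_i|+|\rho_j|+|\rho_k|)$, so
$$|\Sigma_3|=O(n^3\beta^3)(R+U).\tag{12}$$

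Adding (10)–(12), we obtain
$$\frac{\Sigma_1+\Sigma_2+\Sigma_3}{n^3}\ge\beta\Big(\frac{\theta^2}{10}-O(\varepsilon+\beta)\Big)(R+T)+\beta^2\Big(\frac\theta8-O(\varepsilon+\beta)\Big)U .$$
For small $c_0$, the right side is at least $\beta^2\theta^2(R+T+U)/20$. The lemma follows from $|\mathcal T|\le n^3/2$ and $\|H\|_X\le2(R+T+U)$. ∎

### C. Proof of Lemma 3

Write
$$\|H\|_X=\sum_{a,u}\omega_{au}|h_{au}|,\qquad\omega_{au}=\frac1n\Big(\frac1p+|x_{au}|\Big)\ge\frac1{np},$$
and $L_q(H)=\sum_{a,u}\gamma_{au}(q)h_{au}$. For $q=(i,j,k)$, the coefficient vectors of $h_i,h_j,h_k$ are $x_k-x_j$, $x_j-x_i$ and $x_i-x_k$. Hence $|\gamma_{au}(q)|\le2$. Moreover, $\gamma_{au}(q)=0$ unless $q$ contains $a$ and some member of $q$ lies on axis $u$.

Every three-element set supports exactly three triplets of $\mathcal T$, so the set underlying a random triplet is uniform. It contains $a$ with probability $3/n$. Given this, one of its other two members lies on axis $u$ with probability at most $4s/(n-1)\le4\beta/p\le1/p$. Thus, whether or not $a$ lies on axis $u$,
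$$\mathbb P(\gamma_{au}(q)\ne0)\le3\omega_{au}.$$

Let $Z$ be the supremum in the lemma, let $q_1,\dots,q_m$ be the triplets, and let $\chi_1,\dots,\chi_m$ be independent random signs. We apply symmetrization, and then the contraction inequality [25, Theorem 4.12] to the 1-Lipschitz functions $\psi_q$, which vanish at zero. Both inequalities hold inside a convex increasing function, and each costs a factor two. For $\lambda>0$ this gives
$$\mathbb Ee^{\lambda mZ}\le\mathbb E\exp\Big(4\lambda\sup_{\|H\|_X\le1}\Big|\sum_t\chi_tL_{q_t}(H)\Big|\Big)=\mathbb E\exp\Big(4\lambda\max_{a,u}\frac{|\sum_t\chi_t\gamma_{au}(q_t)|}{\omega_{au}}\Big).$$

Suppose that $8\lambda np\le1$. Since $\cosh y\le1+y^2$ for $|y|\le1$,
$$\mathbb E\exp\Big(\pm\frac{4\lambda\chi_t\gamma_{au}(q_t)}{\omega_{au}}\Big)\le1+3\omega_{au}\frac{64\lambda^2}{\omega_{au}^2}\le\exp(192\lambda^2np).$$
Bounding the maximum by a sum over $a$, $u$ and the sign, we get
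$$\mathbb Ee^{\lambda mZ}\le2np\exp(192\lambda^2npm).$$
Markov's inequality with $\lambda=\sigma/(768np)$ proves the lemma. ∎

### D. Proof of Theorem 1

**Choice of stars.** Put
$$\varepsilon=c_0\theta^2,\qquad\beta_0=\min\{c_0\theta^2,\ \delta/6\},\qquad s=\lfloor\beta_0n/(2p)\rfloor .$$
If $c$ is small, then (4) gives $n\ge1/\theta$, $s\ge Cd/\varepsilon^2$ and $\beta_0/2\le\beta\le\beta_0$. In particular, $\sigma$ is bounded below in terms of $\kappa$ and $\delta$. Before drawing $\mathcal Q$, use Lemma 1 to fix a family of at least $2^{\beta n-1}$ stars with different sets $\mathcal B$.

**Good events.** By Lemmas 2 and 3 and by (4), each star in the family satisfies
$$\Psi_{\mathcal Q}(H)\ge\tfrac\sigma2\|H\|_X\qquad\text{for all }H\in\mathcal H\tag{13}$$
with probability at least $1-1/(4n)$. By Markov's inequality, at least half of the stars satisfy (13) with probability at least $1-1/(2n)$.

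The number of sampled triplets containing a given object is binomial with mean $3m/n$. By the Chernoff bound, all these numbers are at most $6m/n$, except with probability $ne^{-m/n}\le1/(2n)$.

Assume that both events hold. For $\mathcal Q=\mathcal T$ they hold deterministically.

**Local minimality.** Let $X$ satisfy (13), and let $H\in\mathcal H$. The hinge loss is convex and 1-Lipschitz, so (2) gives
$$\mathcal L(X+H)-\mathcal L(X)\ge2\Psi_{\mathcal Q}(H)-\operatorname*{avg}_{q\in\mathcal Q}|\Delta_q(H)|\ge\sigma\|H\|_X-\frac{12}n\|H\|_F^2 .$$
Since $\|H\|_F^2/n\le p\|H\|_{\max}\|H\|_X$, this proves (5).

Now let $Y$ be any configuration close to $X$. Translate it so that $\sum_{a\in\mathcal A}y_a=0$. The matrix $YX^\top$ is close to $XX^\top=2sI$. It therefore has a polar decomposition $OS$, with $S$ symmetric and $O$ orthogonal and close to $I$.

The matrix $H=O^\top Y-X$ is small and belongs to $\mathcal H$. Moreover, $\mathcal L(Y)=\mathcal L(X+H)$ and
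$$\|H\|_X\ge\frac{\|H\|_F}{np}\ge\frac{\operatorname{dist}(Y,[X])}{np}.$$
By (5), $X$ is a sharp local minimum.

**Conclusion.** The set $\mathcal A$ is the unique largest set of coincident columns of a star, so stars with different sets $\mathcal B$ are not congruent. We have thus found at least $2^{\beta n-2}\ge e^{cn}$ minima.

Every triplet contained in $\mathcal A$ is tied and has loss one. The triplets that meet $\mathcal B$ make up at most a fraction $6\beta\le\delta$ of $\mathcal Q$, and at most a fraction $3\beta$ of $\mathcal T$. ∎

### E. Proof of Corollary 1

Let $G(Y)=\operatorname{avg}_{q\in\mathcal Q}\ell'(\Delta_q(Y))\nabla\Delta_q(Y)$. The iteration has the form $X_{t+1}=X_t-\alpha_tU_t$. Here $0\le\alpha_t\le\alpha:=b/(M\epsilon_0)$ is determined by the past, and the conditional mean of $U_t$ is $G(X_t)$.

By (2) and the convexity of $\ell$, for all $Y$ and $Y'$,
$$\mathcal L(Y')\ge\mathcal L(Y)+\langle G(Y),Y'-Y\rangle-2\|Y'-Y\|_F^2 .$$
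Let $Y'$ be a point of $[X]$ nearest to $Y$. By sharpness, there is $\varrho_0>0$ such that
$$\langle G(Y),Y-Y'\rangle\ge\varsigma\|Y-Y'\|_F-2\|Y-Y'\|_F^2\ge0\qquad\text{whenever }\|Y-Y'\|_F\le\varrho_0 .$$

Stop the process when its distance to $[X]$ first reaches $\varrho$. Before that time, both the iterate and the snapshot are within $\varrho_0$ of $[X]$. The gradients $\nabla\Delta_q$ are bounded there, so $\|U_t\|_F^2\le C_0$. Expanding $\|X_t-\alpha_tU_t-Y'\|_F^2$ with $Y=X_t$ gives
$$\mathbb E\big[\operatorname{dist}(X_{t+1},[X])^2\mid\text{past}\big]\le\operatorname{dist}(X_t,[X])^2+C_0\alpha^2 .$$
Sum over the $SM$ steps of the stopped process and apply Markov's inequality. ∎

### F. Proof of Theorem 2

**(a) The case $p\ge4D$.** Write $i\sim j$ for adjacency in the comparison graph, and put $E_i=\operatorname{span}\{x_i-x_j:j\sim i\}$. Choose unit vectors $u_1,\dots,u_n\in\mathbb R^p$ in this order, subject to two conditions:

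1. $u_i$ is orthogonal to $E_i$ and to every $u_j$ with $j\sim i$, $j<i$;
2. for every $k\sim i$ with $k>i$, we have $u_i\notin E_k+\operatorname{span}\{u_j:j\sim k,\ j<i\}$.

The first condition leaves a subspace of dimension at least $p-2D\ge2D$. The second excludes finitely many subspaces of dimension at most $2D-1$. So the choice is possible.

Consider the map on $\prod_iE_i^\perp$ that sends $(w_1,\dots,w_n)$ to the list of all $\|w_k\|^2$ and all $\langle w_j,w_k\rangle$ with $j\sim k$, $j<k$. Group these outputs by $k$. The derivative of the map at $(u_1,\dots,u_n)$ is then block triangular.

The rows of its $k$-th diagonal block are $2u_k$ and the projections onto $E_k^\perp$ of the vectors $u_j$ with $j\sim k$, $j<k$. These projections are linearly independent by condition 2, and are orthogonal to $u_k$ by condition 1. Hence the derivative is surjective.

Put $b_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2$. By the implicit function theorem, for small $\eta>0$ there are unit vectors $w_i\in E_i^\perp$ with $\langle w_i,w_j\rangle=-\eta b_{ij}/2$ on every edge. Let $v_i=w_i/\sqrt\eta$. On each edge, $v_i-v_j$ is orthogonal to $x_i-x_j$, so
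$$\|(x_i+tv_i)-(x_j+tv_j)\|^2=\|x_i-x_j\|^2+t^2\big(2/\eta+b_{ij}\big).$$
The constant $2/\eta$ cancels in every $\Delta_q$, which proves (6).

By convexity, $\mathcal L(X+tV)\le(1-t^2)\mathcal L(X)+t^2\mathcal L(Y)$ for $t\in[0,1]$. If $\mathcal L(Y)<\mathcal L(X)$, then $X$ is not a local minimum.

**(b) The case $p\ge n-2$.** Suppose that $\mathcal L(Y)<\mathcal L(X)$, and center both configurations. Put
$$G_t=(1-t)X^\top X+tY^\top Y,\qquad J=I-\mathbf 1\mathbf 1^\top/n .$$
If $p=n-2$, let $\lambda_t$ be the smallest eigenvalue of $G_t$ on $\mathbf 1^\perp$. If $p\ge n-1$, let $\lambda_t=0$. In both cases $\lambda_t\to0$ as $t\to0$, and $G_t-\lambda_tJ$ is positive semi-definite of rank at most $p$. Write it as $X_t^\top X_t$ with $X_t\in\mathbb R^{p\times n}$.

Subtracting $\lambda_tJ$ changes all squared distances between distinct objects by the same amount. So convexity gives $\mathcal L(X_t)<\mathcal L(X)$ for $t\in(0,1]$. Along a subsequence $t\to0$, the matrices $X_t$ converge to a matrix with the same Gram matrix as $X$, that is, to $OX$ with $O$ orthogonal. Then $O^\top X_t\to X$, and $X$ is not a local minimum. ∎

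### G. Proof of Theorem 3

We start from contradictory triplets that balance each other. We then replace each object by five copies, in a way that makes all the triplets true in the plane.

**The base configuration.** Let $N$ be a large absolute integer, and put $\gamma=\log N$. Split $K=p+2$ indices into two groups, of sizes $k_1=\lceil K/2\rceil$ and $k_2=\lfloor K/2\rfloor\ge3$.

Place the groups at the vertices of two regular simplices, centered at the origin, in the two factors of $\mathbb R^p=\mathbb R^{k_1-1}\oplus\mathbb R^{k_2-1}$. Give both simplices the squared edge length
$$E=2\gamma k_1k_2/K\ge2\gamma K/5 .$$
Call the points $y_1,\dots,y_K$. The squared distance between points in different groups is $E-\gamma$, and
$$\sum_iy_i=0,\qquad\sum_iy_iy_i^\top=\frac E2I .\tag{14}$$

For each ordered triple of distinct indices, $\Delta_{ijk}(Y)\in\{-\gamma,0,\gamma\}$. The value is zero exactly when $j$ and $k$ are in the same group. Give the triple multiplicity $\mu_{ijk}=1$ if the value is $\gamma$, and $\mu_{ijk}=N$ otherwise. Since $N\ell'(-\gamma)=\ell'(\gamma)$, the numbers $w_{ijk}=\mu_{ijk}\ell'(\Delta_{ijk}(Y))$ satisfy
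$$w_{ijk}=w_{ikj},\qquad0<w_{ijk}\le N.\tag{15}$$

**The planar instance.** The objects are the pairs $(i,\nu)\in[K]\times\mathbb Z_5$. For every base triple $(i,j,k)$, include $\mu_{ijk}$ copies of each of the 20 triplets
$$\big((i,\nu),\ (j,\nu\pm1),\ (k,\nu\pm2)\big),\qquad\nu\in\mathbb Z_5,$$
where the two signs are chosen independently.

Placing $(i,\nu)$ at vertex $\nu$ of a regular pentagon satisfies all these triplets strictly. A small perturbation makes the points distinct and removes all ties. Scaling this configuration shows that $\inf\mathcal L=0$.

Now define $X$ by $x_{(i,\nu)}=y_i$. Fix $i$, and suppose that it has $a\ge2$ other indices in its own group and $b\ge3$ in the other group. Among the base triples starting with $i$, exactly $ab$ are satisfied, and $a(a-1)+b(b-1)\ge ab$ are tied. All of these have multiplicity $N$. So $X$ satisfies at most half of the triplets.

**First and second derivatives.** Write $h_{(i,\nu)}=\bar h_i+\tilde h_{(i,\nu)}$ with $\sum_\nu\tilde h_{(i,\nu)}=0$. Let $\mathbb E$ denote the average over the 20 triplets attached to a base triple. Each of the three $\mathbb Z_5$ coordinates is uniform under $\mathbb E$, so
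$$\begin{aligned}\mathbb EL_q(H)&=L_{ijk}(\bar H),\\ \mathbb E\Delta_q(H)&=\Delta_{ijk}(\bar H)+\mathbb E\Delta_q(\tilde H),\\ \mathbb EL_q(H)^2&=L_{ijk}(\bar H)^2+\mathbb EL_q(\tilde H)^2 .\end{aligned}$$
Both $L_{ijk}(\bar H)$ and $\Delta_{ijk}(\bar H)$ change sign when $j$ and $k$ are exchanged. By (15), their $w$-weighted sums vanish. Hence $\nabla\mathcal L(X)=0$, and the Hessian form at $X$ is a positive multiple of
$$2\sum_{ijk}\mu_{ijk}\ell''(\Delta_{ijk}(Y))\Big(L_{ijk}(\bar H)^2+\mathbb EL_q(\tilde H)^2\Big)+\sum_{ijk}w_{ijk}\,\mathbb E\Delta_q(\tilde H).\tag{16}$$
By (2) and (15), the last sum is at least $-2NK^2\|\tilde H\|_F^2$.

For a fixed base triple,
$$L_q(\tilde H)=f_1(\nu)+f_2(\nu\pm1)+f_3(\nu\pm2),$$
where $f_1,f_2,f_3$ have mean zero on $\mathbb Z_5$, and $f_2(\nu)=\langle y_j-y_i,\tilde h_{(j,\nu)}\rangle$.

Suppose that this expression vanishes on all 20 triplets. Changing one sign at a time shows that $f_2$ and $f_3$ are constant, and so all three functions are zero. Since the space of such functions is fixed and finite-dimensional, there is an absolute $c_1>0$ with
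$$\mathbb EL_q(\tilde H)^2\ge c_1\sum_\nu\langle y_j-y_i,\tilde h_{(j,\nu)}\rangle^2 .$$

For each $i\ne j$, at least $k_2-2\ge K/7$ choices of $k$ give a tied triple, and for these $\mu_{ijk}\ell''(0)=N/4$. By (14), $\sum_i\langle y_j-y_i,h\rangle^2\ge\frac E2\|h\|^2$ for every $h$. The terms $\mathbb EL_q(\tilde H)^2$ therefore contribute at least $c_2\gamma NK^2\|\tilde H\|_F^2$ to (16), with an absolute $c_2>0$.

Choose $N$ so that $c_2\gamma>2$. Then (16) is nonnegative. It vanishes only if $\tilde H=0$ and $L_{ijk}(\bar H)=0$ for all base triples.

**The kernel.** In that case, the numbers $e_{ij}=\langle y_i-y_j,\bar h_i-\bar h_j\rangle$ have a common value $e$ for all $i\ne j$. Let $u_i$ equal $1/k_1$ on the first group and $-1/k_2$ on the second. Then $\sum_iu_i=0$ and $\sum_iu_iy_i=0$, so
$$0=\sum_{i,j}u_iu_je_{ij}=-e\|u\|^2 .$$
Thus $e=0$, and $\bar H$ preserves all distances among the $y_i$ to first order. These points affinely span $\mathbb R^p$, so $\bar H$ is an infinitesimal rigid motion.

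The Hessian is therefore positive definite on the normal space of $[X]$ at $X$. Since $\mathcal L$ is invariant under isometries, $X$ is a strict local minimum. ∎
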